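# The Value of Reassignment in Separation-Based Multi-Agent Control

Claude

*Autonomous unpublished manuscript*

## Abstract

The separation principle of Pezzetti, Lanzetti, Terpin, Dörfler, and Ramponi controls a noisy fleet by matching agents to targets and routing each agent with a single-agent policy. The matching may be computed once or recomputed online, and the principle bounds the cost of both variants by the same number. We ask how much recomputing is worth, and answer for $N$ integrators in $\mathbb R^d$ with independent Gaussian noise and quadratic costs. For long-run formation keeping in continuous time, online reassignment costs at most twice the optimum over all centralized policies. This holds for every fleet size, dimension, formation, and noise level, and the constant $2$ is best possible in every dimension. A fixed assignment costs at most $N^{1/d}$ times the optimum, and this order is attained for $d\ge3$. For the original discrete-time, finite-horizon problem, we bound the suboptimality of online reassignment by the optimal costs of holding the initial and target formations. When the two formations have the same shape, this gives an approximation ratio independent of fleet size, dimension, horizon, and noise level.

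## 1 Introduction

Picture a thousand drones holding a dense pattern in turbulent air. If two neighbors are blown into each other's places, the pattern is intact and flying them back wastes energy. A controller that recomputes the assignment lets them trade targets. It is still myopic: each drone flies as if its current target were final, although the next disturbance may change it. The controller could therefore spend most of its effort on targets that it later abandons. How far from optimal is it, and how much better is it than a controller that never reassigns?

Without noise there is nothing to gain, since Terpin, Lanzetti, and Dörfler [2] show that assignment and routing then separate exactly. With noise, Pezzetti et al. [1] bound the optimal cost from above by an optimal transport problem built from the single-agent cost-to-go. Their algorithm, SALT, can be deployed with a fixed or an online assignment. They also bound the gap to the optimum additively when the cost-to-go is Lipschitz. Neither bound distinguishes the two variants, and neither controls the ratio to the optimum.

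Other work on reassignment gives different kinds of guarantees. Kachar and Gorodetsky [3] compare dynamics-based and distance-based assignments. Ito and Kashima [4] prove convergence of an entropically smoothed reassignment scheme for noiseless agents, and Lee [5] gives convergence guarantees for a local transport controller with noisy linear agents. Wiegerinck, van den Broek, and Kappen [6] express the optimal control of Brownian agents as an average over exponentially many assignments. We know of no earlier approximation ratio for the controller that simply follows the current best matching.

In this work, we study the law of the whole fleet after a uniformly random relabeling. This law evolves deterministically: the noise moves it along the heat flow, and online SALT contracts it toward the target. The configurations that share an optimal matching form a convex set, so convexity of entropy applies with no loss in $N$. The entropy inequalities we use are classical [9, 10, 11], and we borrow the alternation of drift steps and heat steps from the analysis of Langevin sampling in [12]. The distance to the set of relabeled targets appears in Brenier's Monge–Ampère gravitation [7], and related Gibbs measures appear in Berman's work [8].

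**Contributions.**

1. We prove that online SALT is a $2$-approximation for long-run formation keeping, and that $2$ is sharp (Theorem 3.1, Part I).
2. We prove that a fixed assignment is an $N^{1/d}$-approximation, and that this order is sharp for $d\ge3$ (Theorem 3.1, Part II).
3. In the finite-horizon problem of [1], we replace the noise term of the separation bound by a term governed by the optimal cost of holding the target formation. This yields a constant approximation ratio for moving a formation rigidly (Theorem 3.2).
4. We show that, for dense formations, the cost of keeping formation under online SALT is controlled by the Fisher information of the formation (Corollary 3.3).

**Notation.** A configuration is a point $x=(x^1,\dots,x^N)\in(\mathbb R^d)^N$, with empirical measure $\mu_x=\frac1N\sum_i\delta_{x^i}$. A permutation $p\in S_N$ acts by relabeling, $x\mapsto px$. We write $|\cdot|$ for the Euclidean norm, $\|X\|=(\mathbb E|X|^2)^{1/2}$, and $\langle X,Y\rangle=\mathbb E[X\cdot Y]$. The $2$-Wasserstein distance on the laws with finite second moment, $\mathcal P_2$, is denoted by $W$. The Fisher information of a density $\rho$ is $I(\rho)=4\int|\nabla\sqrt\rho|^2$.

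## 2 Problem setting

Fix a noise level $\sigma>0$ and a target configuration $z$, in which targets may repeat. The formation error of a configuration $x$ is

$$r(x)=\min_{p\in S_N}|x-pz|=\sqrt N\,W(\mu_x,\mu_z).$$

Let $\Pi(x)$ be a relabeling $pz$ that attains the minimum, with ties broken in a fixed order. Computing $\Pi(x)$ is one linear assignment problem.

### 2.1 Finite-horizon formulation

The first problem is [1, Problem 1] with linear dynamics, quadratic costs, and individual Gaussian noise.

> **Problem 1.** Given $X_0=x$, a horizon $T\ge1$, and a weight $\lambda>0$, find
> $$J(x,z)=\inf\ \frac1N\,\mathbb E\Big[\sum_{t=0}^{T-1}|a_t|^2+\lambda\,r(X_T)^2\Big],\qquad X_{t+1}=X_t+a_t+w_t.$$
> The $w_t\sim\mathcal N(0,\sigma^2\mathrm{Id}_{Nd})$ are independent, and $a_t$ may depend on the whole history up to time $t$.

**Single-agent problem.** Put $\tau_t=T-t+1/\lambda$. By the Riccati recursion, an agent at $y$ with target $\zeta$ has optimal action $(\zeta-y)/\tau_t$ and cost-to-go

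$$j_t(y,\zeta)=\frac{|y-\zeta|^2}{\tau_t}+d\sigma^2\sum_{k=t+1}^T\frac1{\tau_k}.$$

**Separation-based policies.** The optimal assignment for the cost $j_t$ is $\Pi$. Hence online SALT plays

$$a_t=\frac{\Pi(X_t)-X_t}{\tau_t},\tag{1}$$

and the fixed variant uses $\Pi(X_0)$ in place of $\Pi(X_t)$. Let $J^{\rm on}(x,z)$ be the cost of (1), and let $J^0(x,z)=W(\mu_x,\mu_z)^2/\tau_0$ be the noiseless optimum. The separation principle [1, Theorem 3.1 and Corollary 3.3] gives

$$J\le J^{\rm on}\le J^0+d\sigma^2\sum_{t=1}^T\frac1{\tau_t}.\tag{2}$$

The noise term in (2) does not depend on the formation. We will compare it with the *holding cost*

$$H(z)=J(z,z),$$

the optimal cost for a fleet that starts in formation.

### 2.2 Receding-horizon formulation

In a receding-horizon deployment, the time-to-go in (1) is frozen at a look-ahead $\tau>0$. We model this regime in continuous time.

> **Problem 2.** Given a deterministic initial configuration, find
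> $$\bar J(z)=\inf\ \limsup_{T\to\infty}\frac1{NT}\,\mathbb E\int_0^T\Big(|a_t|^2+\frac{r(X_t)^2}{\tau^2}\Big)dt,\qquad dX_t=a_t\,dt+\sigma\,dB_t.$$
> Here $B$ is a standard Brownian motion in $\mathbb R^{Nd}$ on some filtered probability space, and $a$ is progressively measurable with $\mathbb E\int_0^T|a_t|^2dt<\infty$ for all $T$.

For one agent, the relative value function is $|y-\zeta|^2/\tau$, the optimal action is $(\zeta-y)/\tau$, and the optimal average cost is

$$\bar K=d\sigma^2/\tau.$$

Online SALT therefore plays $a_t=(\Pi(X_t)-X_t)/\tau$, and $\bar K$ is the long-run counterpart of the bound (2). We write $\bar J^{\rm on}(z)$ and $\bar J^{\rm fix}(z)$ for the average costs of the online and fixed variants.

## 3 The value of reassignment

We begin with Problem 2, where the worst case of online reassignment can be determined exactly.

> **Theorem 3.1 (Part I: online assignment).** For all $N$, $d$, $z$, $\sigma$, and $\tau$,
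> $$\bar J(z)\le\bar J^{\rm on}(z)\le2\,\bar J(z).$$
> For each fixed $d$, $\sigma$, and $\tau$, the supremum of $\bar J^{\rm on}(z)/\bar J(z)$ over $N$ and $z$ equals $2$.

> **Theorem 3.1 continued (Part II: fixed assignment).** For all $N$, $d$, $z$, $\sigma$, and $\tau$,
> $$\tfrac12\bar K\le\bar J^{\rm fix}(z)\le\bar K\le N^{1/d}\,\bar J(z).$$
> For each $d\ge3$ there is $c_d>0$ such that, for all $N$, $\sigma$, and $\tau$, some $z$ satisfies $\bar J^{\rm fix}(z)\ge c_dN^{1/d}\bar J(z)$.

**Discussion.** For $d\ge3$, reassignment reduces the worst-case ratio from $\Theta(N^{1/d})$ to $2$. The separation bound can thus be loose by a power of the fleet size while the online policy derived from it remains within a factor $2$ of optimal.

The examples behind the constant $2$ have a simple mechanism. In a wide, dense formation, noise mostly permutes the agents, and its visible effect is a slow outward spreading. A good controller cancels this spreading and leaves almost no formation error. SALT needs the same control effort, but it acts only in proportion to the current error. It therefore pays once for the control and once more for the error that triggers it. Part I says that no formation is worse than this.

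**From the long run to a finite horizon.** In Problem 1 the feedback gain changes with time, and the fleet need not be near equilibrium. A guarantee that is uniform in the fleet size still holds.

> **Theorem 3.2 (Finite horizon).** Suppose $\lambda T\ge1$. For all $N$, $d$, $\sigma$, $x$, and $z$,
> $$\sqrt{J^{\rm on}(x,z)}\le\sqrt{J^0(x,z)}+96\sqrt{(1+\lambda)H(z)},\tag{3}$$
> $$\sqrt{J^{\rm on}(x,z)}\le\sqrt{J(x,z)}+\sqrt{H(x)}+96\sqrt{(1+\lambda)H(z)}.\tag{4}$$
> If $\mu_x$ is the image of $\mu_z$ under an isometry of $\mathbb R^d$, then
> $$\sqrt{J^{\rm on}(x,z)}\le193\sqrt{(1+\lambda)J(x,z)}.\tag{5}$$

The condition $\lambda T\ge1$ says that a noiseless agent would cover at least half of the distance to its target. For fixed $\lambda$, (4) shows that $J^{\rm on}/J\to1$ whenever both holding costs become negligible compared with $J$. The next result identifies formations that are cheap to hold.

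> **Corollary 3.3 (Dense formations).** Let $\nu\in\mathcal P_2(\mathbb R^d)$ have finite Fisher information. Put $e^2=\mathbb E\,W(\mu_Y,\mu_z)^2$, where $Y\sim\nu^{\otimes N}$. Then
> $$\bar J^{\rm on}(z)\le\frac{\sigma^4I(\nu)}2+\frac{2e^2}{\tau^2},\qquad H(z)\le(T+\lambda)\Big(\sigma^2\sqrt{I(\nu)}+2e\Big)^2.$$

If $W(\mu_z,\nu)\to0$ as $N\to\infty$, then $e\to0$ by the law of large numbers. For $\nu=\mathcal N(0,\ell^2\mathrm{Id}_d)$ we have $I(\nu)=d/\ell^2$, so both limiting bounds vanish as the formation widens. The separation bounds, $\bar K$ and the noise term in (2), stay constant.

Appendices A–C contain the proofs. Appendix D shows which restrictions in Theorem 3.2 are needed.

## 4 Conclusion and limitations

For noisy integrators with quadratic costs, following the current optimal matching keeps a formation at no more than twice the optimal long-run cost. Following the initial matching can lose a power of the fleet size.

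Our analysis assumes isotropic Gaussian noise and the exact single-agent cost-to-go. It does not cover general dynamics or learned value functions, and Example D.4 shows that some assumption on the noise is necessary in Theorem 3.2. The constant $2$ is proved only for Problem 2. The constants in Theorem 3.2 are not optimized, and (2) can be the better estimate for sparse formations or very long travel distances. We have not determined the worst-case order of a fixed assignment for $d=1,2$.

## A Unlabeled laws and entropy

### A.1 General framework

For a random configuration $X$, let $[X]$ be the law of $\Sigma X$, where $\Sigma$ is an independent uniform permutation. Let $\mathcal S$ be the set of relabeling-invariant laws in $\mathcal P_2(\mathbb R^{Nd})$. Using the same $\Sigma$ for two configurations gives

$$W([X],[Y])\le\|X-Y\|.$$

For $\rho\in\mathcal S$, put $R(\rho)=(\int r^2d\rho)^{1/2}$. The law $[z]$ is supported on the relabelings of $z$, and $[\Pi(X)]=[z]$ for every $X$. Hence

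$$R(\rho)=W(\rho,[z]).$$

Let $P$ denote convolution with $\mathcal N(0,\sigma^2\mathrm{Id}_{Nd})$. It preserves $\mathcal S$ and does not increase $W$. For a policy of finite cost in Problem 1, put $\rho_t=[X_t]$ and $\rho_t^+=[X_t+a_t]$. The vector $\Sigma w_t$ has the law of $w_t$ and is independent of $(\Sigma,X_t,a_t)$, so

$$\rho_{t+1}=P\rho_t^+,\qquad W(\rho_t,\rho_t^+)\le\|a_t\|.\tag{6}$$

### A.2 Entropy inequalities

Let $h(\rho)=-\int\rho\log\rho$ be the differential entropy, and put $\phi=\sigma^2h$. On $\mathcal P_2$ the entropy is never $+\infty$. It is finite for laws of the form $P\rho$ and for laws with finite Fisher information. We use three known facts about laws in $\mathcal P_2(\mathbb R^{Nd})$.

**Displacement concavity** [9]. If $(X,Y)$ is a $W$-optimal coupling of two laws with finite entropy, then for $\theta\in[0,1]$,

$$h\big((1-\theta)X+\theta Y\big)\ge(1-\theta)h(X)+\theta h(Y).\tag{7}$$

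**Evolution variational inequality** ([10]; in this form, [12, Lemma 5]). If $\eta$ has finite entropy, then for every $\rho$,

$$W(P\rho,\eta)^2\le W(\rho,\eta)^2+\phi(P\rho)-\phi(\eta).\tag{8}$$

**HWI inequality** ([11]; [13, Corollary 20.13]). If $I(\rho)<\infty$, then for every $\eta$,

$$\phi(\eta)-\phi(\rho)\le\sigma^2\sqrt{I(\rho)}\,W(\rho,\eta).\tag{9}$$

## B Preliminary lemmata

The first lemma is a concrete form of the generalized geodesics of [10, Section 9.2], with base point $[z]$.

**Lemma B.1 (Interpolation within one matching).** *Let $\rho,\pi\in\mathcal S$ have finite entropy. There are random vectors $U,V$ with $[z+U]=\rho$, $[z+V]=\pi$, $\|U\|=R(\rho)$, and $\|V\|=R(\pi)$, such that:*

*(a) $\phi\big([z+(1-\theta)U+\theta V]\big)\ge(1-\theta)\phi(\rho)+\theta\phi(\pi)$ for all $\theta\in[0,1]$;*

*(b) if $[X]=\rho$ and $c\in[0,1]$, then $[\Pi(X)+c(X-\Pi(X))]=[z+cU]$.*

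*Proof.* Let $M$ be the number of distinct relabelings of $z$. Let $D$ be the set of configurations strictly closer to $z$ than to each of the other $M-1$ relabelings. It is convex, being an intersection of half-spaces. Its $M$ distinct relabeled copies are disjoint and cover $\mathbb R^{Nd}$ up to a Lebesgue-null set.

Let $\rho_D$ be $\rho$ conditioned on $D$. By symmetry, each copy of $D$ has mass $1/M$. Therefore random relabeling turns $\rho_D$ into $\rho$, and $h(\rho)=\log M+h(\rho_D)$. The same holds for $\pi$. Let $(z+U,z+V)$ be a $W$-optimal coupling of $\rho_D$ and $\pi_D$. Since $r(y)=|y-z|$ on $D$, the vectors $U$ and $V$ have the stated norms.

For (a), the vector $Y=z+(1-\theta)U+\theta V$ lies in $D$ by convexity. Thus $\Sigma Y$ determines $\Sigma z$, which is uniform on $M$ points. Conditioning reduces entropy, so

$$h(\Sigma Y)=\log M+h(\Sigma Y\mid\Sigma z)\ge\log M+h(\Sigma Y\mid\Sigma)=\log M+h(Y).$$

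Now apply (7).

For (b), the map $y\mapsto\Pi(y)+c(y-\Pi(y))$ commutes with relabeling outside a Lebesgue-null set, and it sends $z+U$ to $z+cU$. ∎

We next introduce the laws against which all policies will be compared. For $\tau>0$, define

$$\pi_\tau(dy)\propto e^{-r(y)^2/(\sigma^2\tau)}dy,\qquad g(\tau)=\sigma^2\log\int e^{-r(y)^2/(\sigma^2\tau)}dy,\qquad b(\tau)=\frac{R(\pi_\tau)}{\tau}.$$

Part (a) below is an instance of the variational inequality for proximal steps in [10, Theorem 4.1.2].

**Lemma B.2 (Gibbs laws).** *Let $\rho\in\mathcal S$ have finite entropy, and write $b=b(\tau)$. Then:*

*(a) $\phi(\rho)-R(\rho)^2/\tau+W(\rho,\pi_\tau)^2/\tau\le g(\tau)=\phi(\pi_\tau)-\tau b^2$;*

*(b) $\phi(\rho)-\phi(\pi_\tau)\le2b\,(R(\rho)-\tau b)\le2b\,W(\rho,\pi_\tau)$;*

*(c) $g'(\tau)=b(\tau)^2$, and $b(\tau)$ is nonincreasing in $\tau$.*

*Proof.* For $\eta\in\mathcal S$ with finite entropy,

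$$g(\tau)-\phi(\eta)+R(\eta)^2/\tau=\sigma^2\,\mathrm{KL}(\eta\,|\,\pi_\tau)\ge0,$$

with equality at $\eta=\pi_\tau$. Take $U,V$ from Lemma B.1 for the pair $(\rho,\pi_\tau)$, and choose $\eta=[z+\theta U+(1-\theta)V]$. Since $R(\eta)\le\|\theta U+(1-\theta)V\|$, we get

$$\theta\big(\phi(\rho)-\phi(\pi_\tau)\big)\le\frac{\|V+\theta(U-V)\|^2-\|V\|^2}{\tau}.$$

Dividing by $\theta$ and letting $\theta\downarrow0$ gives

$$\phi(\rho)-\phi(\pi_\tau)\le\frac2\tau\langle V,U-V\rangle=\frac{\|U\|^2-\|V\|^2-\|U-V\|^2}{\tau}.$$

The last expression gives (a), because $\|U-V\|\ge W(\rho,\pi_\tau)$. The middle expression gives (b), by the Cauchy–Schwarz and triangle inequalities.

Differentiating under the integral gives $g'=b^2$. Applying (b) to $\rho=\pi_{\tau'}$, with $R=R(\pi_{\tau'})$, yields

$$g(\tau')\le g(\tau)-\tau b^2+2bR-R^2/\tau'\le g(\tau)+(\tau'-\tau)b^2.$$

Thus $g$ lies below its tangents and is concave, which proves (c). ∎

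**Lemma B.3 (Energy inequality).** *Every $\rho\in\mathcal S$ with $I(\rho)<\infty$ satisfies*

$$b(\tau)^2\le\frac{\sigma^4}4I(\rho)+\frac{R(\rho)^2}{\tau^2}.$$

*Proof.* Put $\delta=W(\rho,\pi_\tau)$. By Lemma B.2(a) and (9),

$$\tau b(\tau)^2-\frac{R(\rho)^2}{\tau}\le\phi(\pi_\tau)-\phi(\rho)-\frac{\delta^2}\tau\le\sigma^2\sqrt{I(\rho)}\,\delta-\frac{\delta^2}\tau\le\frac{\tau\sigma^4I(\rho)}4.\qquad∎$$

## C Proofs of Section 3

### C.1 Proof of Theorem 3.1

We first recall the standard link between average-cost control and a lowest eigenvalue. The operator $\mathcal H=-\sigma^4\Delta+r^2/\tau^2$ has a nonnegative continuous potential that tends to infinity. Its lowest eigenvalue $E_0$ is therefore simple and has a positive normalized eigenfunction $\psi$ [15, Theorem XIII.47]. By simplicity, $\psi$ is invariant under relabeling. Thus $\psi^2\in\mathcal S$ and

$$E_0=\int\Big(\sigma^4|\nabla\psi|^2+\frac{r^2\psi^2}{\tau^2}\Big)=\frac{\sigma^4}4I(\psi^2)+\frac{R(\psi^2)^2}{\tau^2}.\tag{10}$$

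**Lemma C.1 (Eigenvalue bound).** $N\bar J(z)\ge E_0$.

*Proof.* Fix a policy and the initial configuration $x$. On $[0,T]$, the relative entropy of the law of $X$ with respect to the law of $x+\sigma B$ is at most $(2\sigma^2)^{-1}\mathbb E\int_0^T|a_t|^2dt$ [14, Proposition 1]. The Gibbs variational inequality then gives

$$\mathbb E\int_0^T\Big(|a_t|^2+\frac{r(X_t)^2}{\tau^2}\Big)dt\ge-2\sigma^2\log\mathbb E\exp\Big(-\int_0^T\frac{r(x+\sigma B_t)^2}{2\sigma^2\tau^2}\,dt\Big).$$

By the Feynman–Kac formula, the last expectation is $(S_T1)(x)$, where $S_t=e^{-t\mathcal H/(2\sigma^2)}$.

The function $S_11$ has Gaussian decay, because $r(y)\ge|y|-|z|$, so it belongs to $L^2$. The operator $S_1$ is bounded from $L^2$ to the bounded functions, because its kernel is dominated by the heat kernel. Writing $S_T=S_1S_{T-2}S_1$ gives $(S_T1)(x)\le Ce^{-(T-2)E_0/(2\sigma^2)}$ for $T\ge2$, with $C$ independent of $T$. Substitute this above, divide by $T$, and let $T\to\infty$. ∎

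*Proof of Part I.*

**Step 1: The cost of online SALT.** The closed loop is $dX_t=\tau^{-1}(\Pi(X_t)-X_t)\,dt+\sigma\,dB_t$. Its drift is a bounded perturbation of an Ornstein–Uhlenbeck drift. By Girsanov's theorem it has a unique weak solution, whose transition laws are equivalent to Lebesgue measure.

The function $r^2$ is locally Lipschitz, and the drift equals $-\nabla r^2/(2\tau)$ almost everywhere. The process is thus a Langevin diffusion with invariant law $\pi_\tau$, and its law converges to $\pi_\tau$ by Doob's theorem. It stays within distance $|z|$ of an Ornstein–Uhlenbeck process, so its fourth moments are bounded and $\mathbb E\,r(X_t)^2\to R(\pi_\tau)^2$. Its running cost is $2r(X_t)^2/\tau^2$. Therefore

$$N\bar J^{\rm on}(z)=2b(\tau)^2.\tag{11}$$

**Step 2: The factor two.** Lemma B.3 with $\rho=\psi^2$, together with (10) and Lemma C.1, gives $b(\tau)^2\le E_0\le N\bar J(z)$. By (11), $\bar J^{\rm on}\le2\bar J$.

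**Step 3: Sharpness.** For $\ell>0$, let $\gamma_\ell=\mathcal N(0,\ell^2\mathrm{Id}_d)$. The policy $a_t=-\sigma^2X_t/(2\ell^2)$ has stationary law $\gamma_\ell^{\otimes N}$. Hence

$$\bar J(z)\le\frac{d\sigma^4}{4\ell^2}+\frac{\mathbb E\,W(\mu_Y,\mu_z)^2}{\tau^2},\qquad Y\sim\gamma_\ell^{\otimes N}.\tag{12}$$

Choose configurations with $W(\mu_z,\gamma_\ell)\to0$ as $N\to\infty$. Then $\limsup_N\bar J(z)\le d\sigma^4/(4\ell^2)$, and $|z|^2/N\to d\ell^2$.

For the online policy, integration by parts gives

$$\int y\cdot(y-\Pi(y))\,d\pi_\tau(y)=\frac{Nd\sigma^2\tau}2.$$

Put $\omega=R(\pi_\tau)/\sqrt N$. Since $|y|\le|z|+r(y)$, the Cauchy–Schwarz inequality yields

$$\frac{d\sigma^2\tau}2\le\omega\Big(\frac{|z|}{\sqrt N}+\omega\Big).$$

Thus $\liminf_N\omega\ge\omega_\ell$, where $\omega_\ell>0$ solves $\omega_\ell(\sqrt d\,\ell+\omega_\ell)=d\sigma^2\tau/2$. By (11), $\bar J^{\rm on}=2\omega^2/\tau^2$, and so

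$$\liminf_{N\to\infty}\frac{\bar J^{\rm on}(z)}{\bar J(z)}\ge\frac{8\ell^2\omega_\ell^2}{d\sigma^4\tau^2}=\frac{2d\ell^2}{(\sqrt d\,\ell+\omega_\ell)^2}.$$

As $\ell\to\infty$ we have $\omega_\ell\to0$, and the right-hand side tends to $2$. ∎

*Proof of Part II.*

**Step 1: The cost of a fixed assignment.** Each agent's displacement from its assigned target is an Ornstein–Uhlenbeck process with stationary second moment $d\sigma^2\tau/2$. The average control cost is therefore $\bar K/2$. The average formation cost lies between $0$ and $\bar K/2$, because the fixed matching is one candidate in the definition of $r$.

**Step 2: A lower bound for every policy.** For $y\in\mathbb R^d$, let $q(y)=\min_i|y-z^i|^2$. Then $r(x)^2\ge\sum_iq(x^i)$. The set $\{q\le s\}$ is a union of $N$ balls of radius $\sqrt s$, so its volume is at most that of the ball $\{N^{-2/d}|y|^2\le s\}$.

Let $f\in H^1(\mathbb R^d)$ be nonnegative, with symmetric decreasing rearrangement $f^*$. The Hardy–Littlewood inequality [16, Theorem 3.4] gives

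$$\int qf^2=\int_0^\infty\Big(\int f^2-\int_{\{q\le s\}}f^2\Big)ds\ge N^{-2/d}\int|y|^2(f^*)^2.$$

Also $\int|\nabla f|^2\ge\int|\nabla f^*|^2$ [16, Lemma 7.17]. The lowest eigenvalue of $-\alpha^2\Delta+\beta^2|y|^2$ on $\mathbb R^d$ is $d\alpha\beta$. Hence

$$\int\Big(\sigma^4|\nabla f|^2+\frac{qf^2}{\tau^2}\Big)\ge N^{-1/d}\bar K\int f^2.$$

Apply this to $\psi$ in each of its $N$ variables, integrate over the other variables, and sum. We obtain $E_0\ge N^{1-1/d}\bar K$. Lemma C.1 gives $\bar K\le N^{1/d}\bar J(z)$.

**Step 3: Sharpness.** For $d\ge3$, Ledoux and Zhu [17, Theorem 1] prove that $\mathbb E\,W(\mu_Y,\gamma_1)^2\le C_dN^{-2/d}$ when $Y\sim\gamma_1^{\otimes N}$. Draw $z$ from $\gamma_\ell^{\otimes N}$. By scaling and the triangle inequality, some realization of $z$ makes the expectation in (12) at most $4C_d\ell^2N^{-2/d}$. With $\ell^2=\sigma^2\tau N^{1/d}$, (12) becomes

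$$\bar J(z)\le\Big(\frac14+\frac{4C_d}d\Big)N^{-1/d}\bar K.$$

Step 1 completes the proof. ∎

### C.2 Proof of Theorem 3.2

We compare the optimal cost and the cost of SALT with one common quantity. Put $b_t=b(\tau_t)$ and

$$\mathcal B=(1+\lambda)\Big(\sum_{t=0}^{T-1}b_t^2+\tau_Tb_T^2\Big).$$

By Lemma B.2(c), $b_t$ is nondecreasing in $t$. Since $\tau_t=T-t+\tau_T$ and $\tau_T=1/\lambda$, we have, for $t<T$,

$$(1+\lambda)\tau_tb_t^2\le\mathcal B,\qquad\tau_t/\tau_{t+1}\le1+\lambda.\tag{13}$$

For the policy under consideration, we write $R_t=R(\rho_t)$ and $\phi_t=\phi(\rho_t)$. The latter is finite for $t\ge1$.

**Lemma C.2 (Lower bound for every policy).** *If $\lambda T\ge1$ and $\mu_x$ is an isometric image of $\mu_z$, then $\mathcal B\le36(1+\lambda)NJ(x,z)$.*

*Proof.* Fix a policy of finite cost, and put $v_t=\|a_t\|$ and $E=\sum_tv_t^2$. Applying the isometry to every agent maps $[z]$ to $[x]$. Let $\pi$ be the image of $\pi_{T/2}$ under this map, and put $\delta_t=W(\rho_t,\pi)$. Isometries preserve entropy and $W$, so

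$$g(T/2)=\phi(\pi)-2\delta_0^2/T.$$

**Step 1: A cheap policy ends with high entropy.** Inequality (8) with $\rho=\rho_t^+$ and $\eta=\rho_t$ gives $\phi_t\le\phi_{t+1}+v_t^2$ for $1\le t<T$. Thus $\phi_t\le\phi_T+E$ for $1\le t\le T$. Put $G=\phi(\pi)-\phi_T-E$. Then (6) and (8), now with $\eta=\pi$, give

$$G\le(\delta_t+v_t)^2-\delta_{t+1}^2,\qquad0\le t<T.$$

Suppose $G>0$. Then $\delta_t+v_t>\delta_{t+1}$, so adding $\sum_{k>t}v_k$ to both numbers cannot decrease the difference of their squares. The resulting differences telescope, and

$$TG\le\Big(\delta_0+\sum_tv_t\Big)^2\le2\delta_0^2+2TE.$$

This also holds if $G\le0$. Rearranging gives $g(T/2)\le\phi_T+3E$.

**Step 2: High entropy forces a formation error.** Lemma B.2(a) gives $\phi_T\le g(\tau_T/3)+3\lambda R_T^2$. Combining this with Step 1 and minimizing over policies yields

$$g(T/2)-g(\tau_T/3)\le3NJ(x,z).$$

**Step 3: Comparison with $\mathcal B$.** For $s\ge0$ we have $\tau_T/3+s/12\le\max(s,\tau_T)$. Since $\tau_T\le T$, we also have $\tau_T/3+\tau_0/12\le T/2$. As $g'=b^2$ is nonnegative and nonincreasing,

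$$\frac{\mathcal B}{1+\lambda}\le\int_0^{\tau_0}g'\big(\max(s,\tau_T)\big)ds\le\int_0^{\tau_0}g'\Big(\frac{\tau_T}3+\frac s{12}\Big)ds\le12\big(g(T/2)-g(\tau_T/3)\big).\qquad∎$$

In the next two statements, the policy is online SALT. Put

$$u_t=\frac{R_t}{\tau_t},\qquad\Lambda_t=\sum_{k<t}u_k^2+\tau_tu_t^2.$$

Then $u_t=\|a_t\|$ for $t<T$, so $\Lambda_0=NJ^0$ and $\Lambda_T=NJ^{\rm on}$.

**Lemma C.3 (One step of SALT).**

*(a) For $0\le t<T$, we have $\sqrt{\Lambda_{t+1}}\le\sqrt{\Lambda_t}+4\sqrt{\mathcal B}$.*

*(b) For $1\le t<T$ and $\kappa\in(0,1]$,*

$$\Lambda_{t+1}-\Lambda_t\le\kappa(\phi_{t+1}-\phi_t)+4b_tu_{t+1}+\frac{(1+\lambda)b_t^2}{\kappa}.$$

*Proof.* Write $\pi=\pi_{\tau_t}$ and $c=\tau_{t+1}/\tau_t$. By (1), $X_t+a_t=\Pi(X_t)+c(X_t-\Pi(X_t))$. Moreover,

$$\Lambda_t=\sum_{k\le t}u_k^2+\frac{c^2R_t^2}{\tau_{t+1}},\qquad\Lambda_{t+1}=\sum_{k\le t}u_k^2+\frac{R_{t+1}^2}{\tau_{t+1}}.\tag{14}$$

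(a) Put $W_0=W(\rho_t^+,\pi)$ and $W_1=W(\rho_{t+1},\pi)$. The triangle inequality through $[z]$ gives $W_0\le cR_t+\tau_tb_t$. By (8) and Lemma B.2(b), $W_1^2\le W_0^2+2b_tW_1$, and so $W_1\le W_0+2b_t$. Since $\tau_t>1$,

$$R_{t+1}\le W_1+\tau_tb_t\le cR_t+4\tau_tb_t.$$

Minkowski's inequality in (14) gives $\sqrt{\Lambda_{t+1}}\le\sqrt{\Lambda_t}+4\tau_tb_t/\sqrt{\tau_{t+1}}$. Now use (13).

(b) Take $U,V$ from Lemma B.1 for the pair $(\rho_t,\pi)$, so that $\rho_t^+=[z+cU]$. Put

$$\alpha=\frac1{1+\kappa\tau_t},\qquad\theta=(1+\kappa)\alpha.$$

Both numbers lie in $(0,1)$, and $1-\theta=\kappa\tau_{t+1}\alpha=(1-\alpha)c$. Let $Q=(1-\theta)U+\theta V$ and $\eta=[z+Q]$. Then $R_{t+1}\le\|Q\|+W(\rho_{t+1},\eta)$. The weighted Cauchy–Schwarz inequality, (8), and Lemma B.1(a) give

$$
\begin{aligned}
R_{t+1}^2&\le\frac{\|Q\|^2}{1-\alpha}+\frac{W(\rho_{t+1},\eta)^2}{\alpha}\\
&\le\frac{\|Q\|^2}{1-\alpha}+\frac{\|cU-Q\|^2}{\alpha}+\frac{\phi_{t+1}-(1-\theta)\phi_t-\theta\phi(\pi)}{\alpha}.
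\end{aligned}
$$

We have $Q=(1-\alpha)cU+\theta V$ and $cU-Q=\alpha cU-\theta V$. The terms in $\langle U,V\rangle$ therefore cancel, leaving

$$\frac{\|Q\|^2}{1-\alpha}+\frac{\|cU-Q\|^2}{\alpha}=c^2R_t^2+\frac{\theta^2\tau_t^2b_t^2}{\alpha(1-\alpha)}=c^2R_t^2+\frac{(1+\kappa)^2}{\kappa}\tau_tb_t^2.$$

The entropy term equals $\kappa\tau_{t+1}(\phi_{t+1}-\phi_t)+(1+\kappa)(\phi_{t+1}-\phi(\pi))$. By Lemma B.2(b), $\phi_{t+1}-\phi(\pi)\le2b_t(R_{t+1}-\tau_tb_t)$. Altogether,

$$R_{t+1}^2-c^2R_t^2\le\kappa\tau_{t+1}(\phi_{t+1}-\phi_t)+2(1+\kappa)b_tR_{t+1}+\frac{1-\kappa^2}{\kappa}\tau_tb_t^2.$$

Divide by $\tau_{t+1}$ and use (13) and (14). ∎

The entropy terms in part (b) telescope, but the initial entropy is $-\infty$. We therefore start the sum when the fleet first falls behind a linear schedule, and show that its entropy is large at that moment.

**Proposition C.4 (Upper bound for SALT).** *For all $x$ and $z$, we have $\sqrt{\Lambda_T}\le\sqrt{\Lambda_0}+16\sqrt{\mathcal B}$.*

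*Proof.* Put $\pi=\pi_{\tau_0}$, $\delta_t=W(\rho_t,\pi)$, and $\hat u=u_0+2b_0$. By (13), $\sqrt{\tau_0}\,\hat u\le\sqrt{\Lambda_0}+2\sqrt{\mathcal B}$.

**Step 1: While the fleet is on schedule.** Call time $t$ *on schedule* if

$$\delta_t+\tau_0b_0\le\tau_t\hat u.$$

Time $0$ is on schedule, because $\delta_0\le R_0+\tau_0b_0$. At a time that is on schedule we have $u_t\le\hat u$, because $R_t\le\delta_t+\tau_0b_0$. Let $m\le T$ be the largest integer such that $0,\dots,m$ are all on schedule. Then $\Lambda_m\le\tau_0\hat u^2$. If $m=T$, the proof is complete. Otherwise, Lemma C.3(a) gives

$$\sqrt{\Lambda_{m+1}}\le A:=\sqrt{\Lambda_0}+6\sqrt{\mathcal B}.$$

**Step 2: The entropy at time $m+1$.** Time $m$ is on schedule and time $m+1$ is not. Hence

$$\delta_m+u_m-\delta_{m+1}\le2\hat u,\qquad\delta_m+u_m\le(\tau_m+1)\hat u\le2\tau_0\hat u.$$

By (6) and (8),

$$\phi(\pi)-\phi_{m+1}\le(\delta_m+u_m)^2-\delta_{m+1}^2\le2(\delta_m+u_m)(\delta_m+u_m-\delta_{m+1})\le8\tau_0\hat u^2\le8A^2.$$

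Lemma B.2(a) gives $\phi_T-\phi(\pi)\le R_T^2/\tau_0\le\Lambda_T$. Thus $\phi_T-\phi_{m+1}\le\Lambda_T+8A^2$.

**Step 3: The remaining steps.** We may assume $\Lambda_T>A^2$, since otherwise the claim holds. We have $\sum_{t=1}^Tu_t^2\le(1+\lambda)\Lambda_T$, so the Cauchy–Schwarz inequality gives $\sum_{t<T}b_tu_{t+1}\le\sqrt{\mathcal B\Lambda_T}$. Summing Lemma C.3(b) over $t=m+1,\dots,T-1$ yields

$$\Lambda_T\le A^2+9\kappa\Lambda_T+4\sqrt{\mathcal B\Lambda_T}+\mathcal B/\kappa.$$

Choose $\kappa=\frac13\sqrt{\mathcal B/\Lambda_T}$, which lies in $(0,1]$. Then $\Lambda_T\le A\sqrt{\Lambda_T}+10\sqrt{\mathcal B\Lambda_T}$, and so $\sqrt{\Lambda_T}\le A+10\sqrt{\mathcal B}$. ∎

*Proof of Theorem 3.2.* Lemma C.2 with $x=z$ gives $\mathcal B\le36(1+\lambda)NH(z)$. Together with Proposition C.4, this proves (3).

For any policy of finite cost, (6) and the nonexpansiveness of $P$ give $W(P^T[x],\rho_T)\le\sum_t\|a_t\|$. By the triangle and Cauchy–Schwarz inequalities,

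$$W(P^T[x],[z])\le\sum_t\|a_t\|+R_T\le\sqrt{\tau_0}\Big(\sum_t\|a_t\|^2+\lambda R_T^2\Big)^{1/2}.$$

Thus $W(P^T[x],[z])^2\le\tau_0NJ(x,z)$. Taking $x$ as the target gives $W(P^T[x],[x])^2\le\tau_0NH(x)$. Since $W([x],[z])^2=\tau_0NJ^0(x,z)$, we conclude that

$$\sqrt{J^0(x,z)}\le\sqrt{J(x,z)}+\sqrt{H(x)}.\tag{15}$$

Substituting (15) into (3) proves (4).

If $\mu_x$ is an isometric image of $\mu_z$, then $H(x)=H(z)\le J^{\rm on}(z,z)\le256\,\mathcal B/N$ by Proposition C.4. Proposition C.4, (15), and Lemma C.2 now give

$$\sqrt{J^{\rm on}(x,z)}\le\sqrt{J(x,z)}+32\sqrt{\mathcal B/N}\le\big(1+192\sqrt{1+\lambda}\big)\sqrt{J(x,z)},$$

which implies (5). ∎

### C.3 Proof of Corollary 3.3

Let $\rho=\nu^{\otimes N}$, so that $I(\rho)=NI(\nu)$ and $R(\rho)^2=Ne^2$. The first bound follows from (11) and Lemma B.3.

For the second, start from $z$ and play $a_t=\Pi(X_t)-X_t$. Then $\rho_t=P[z]$ for all $t\ge1$, so $NH(z)\le(T-1+\lambda)R(P[z])^2$. By (8) and (9),

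$$W(P\rho,\rho)^2\le\phi(P\rho)-\phi(\rho)\le\sigma^2\sqrt{I(\rho)}\,W(P\rho,\rho).$$

Therefore

$$R(P[z])\le W(P[z],P\rho)+W(P\rho,\rho)+R(\rho)\le\sqrt N\Big(\sigma^2\sqrt{I(\nu)}+2e\Big).\qquad∎$$

## D Tightness of the finite-horizon guarantee

The examples use the law of large numbers in the following form. Suppose that $W(\mu_y,\nu)\to0$ as $N\to\infty$, and that $w$ has i.i.d. components with law $\xi\in\mathcal P_2(\mathbb R^d)$. Then $\mathbb E\,W(\mu_{y+w},\nu*\xi)^2\to0$. This follows from the i.i.d. case by matching $y$ to an i.i.d. sample from $\nu$.

**Example D.1 (Reassignment is needed).** Let $T\ge2$ and $x=z$. The fixed variant pays $d\sigma^2/\tau_1^2$ for its action at time $1$, whatever the formation. By Corollary 3.3, $H(z)$ can be made arbitrarily small with $T$, $\lambda$, and $\sigma$ fixed. Hence none of (3)–(5) holds for the fixed variant, with any constants.

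**Example D.2 (The dependence on $\lambda$ is needed).** Let $T=1$, $\lambda\ge1$, $x=z$, and $\mu_z\to\gamma_\ell$ with $\ell>\sigma$. SALT plays $a_0=0$, and its cost tends to $\lambda d(\sqrt{\ell^2+\sigma^2}-\ell)^2$. The action $a_0=(\sqrt{1-\sigma^2/\ell^2}-1)z$ shrinks the fleet so that the noise restores its width. Its cost tends to $d(\ell-\sqrt{\ell^2-\sigma^2})^2$. The ratio of these two limits tends to $\lambda$ as $\ell\to\infty$.

**Example D.3 (There is no constant ratio between arbitrary shapes).** Let $x=0$ and $\mu_z\to\mathcal N(0,\sigma^2T\,\mathrm{Id}_d)$. The cost of the zero policy tends to $0$, while the cost of SALT's first action tends to $d\sigma^2T/\tau_0^2>0$. Thus (5) fails without a condition relating $x$ to $z$.

**Example D.4 (An assumption on the noise is needed).** Let $d=1$, $T=2$, and $\lambda=1$, and replace the Gaussian noise by independent uniform signs. The SALT policy is still (1). Let $x=z$ consist of $k$ agents at each of the points $2,4,\dots,2L$, with $L\ge2$.

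After one step, every agent is at an odd integer, so SALT's second action costs at least $1/\tau_1^2=1/4$. Under the zero policy, the terminal distribution converges as $k\to\infty$ to

$$\mu_z*\Big(\tfrac14\delta_{-2}+\tfrac12\delta_0+\tfrac14\delta_2\Big).$$

This law is obtained from $\mu_z$ by moving mass $1/(4L)$ a distance $2$ at each end. Hence $\limsup_kH(z)\le2/L$, and the ratio $J^{\rm on}/J$ is unbounded as $L$ grows.
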